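\documentclass[12pt,draftclsnofoot,onecolumn]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm,cite}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\theoremstyle{definition}
\newtheorem{definition}{Definition}[section]
\newcommand{\Set}{\mathcal}
\newcommand{\F}{\mathbb{F}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\bA}{\mathbf{A}}
\newcommand{\bB}{\mathbf{B}}
\newcommand{\bD}{\mathbf{D}}
\newcommand{\bG}{\mathbf{G}}
\newcommand{\bL}{\mathbf{L}}
\newcommand{\bW}{\mathbf{W}}
\newcommand{\bY}{\mathbf{Y}}
\newcommand{\bb}{\mathbf{b}}
\newcommand{\bDel}{\boldsymbol{\Delta}}
\newcommand{\bPi}{\boldsymbol{\Pi}}

\title{Privacy in Index Coding: Worst-Case Rates for Limited Access and Perfect Privacy\\ with Long Messages}
\author{Claude}
\date{Autonomous unpublished manuscript}
\begin{document}
\maketitle

\begin{abstract}
An index code saves bandwidth by mixing the messages of different clients, and the mixture tells each client something about the others. Karmoose, Song, Cardone and Fragouli proposed to restrict each client to $k$ transmissions. Their transformation of a linear code of length $T$ needs $\Theta(k2^{T/k})$ transmissions in the worst case, and some information still leaks.
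In this paper, we determine the worst-case cost of limiting access, and of removing the leakage, when messages are long enough to be split.
We first show that every linear index code of rate $T$ can be transformed into one of rate $k(T-1)/(k-1)$ in which each client reads at most $k$ message lengths, for any $1<k\le T$. For every $T>2$ this is exactly the worst-case optimum, even among nonlinear schemes.
We then consider non-colluding clients who observe only their assigned parts of the broadcast and a short private header. For the instances with $n$ clients, $m\ge n$ messages and a linear code of rate at most $T\le n$, we show that hiding the requests and side information of all other clients \emph{perfectly} has optimal rate $\Theta(\min\{n,\sqrt{mT}\})$, and that $k=2$ suffices.
\end{abstract}

\section{Introduction}

A server that knows what its clients already hold can satisfy many of them with one coded broadcast. Index coding~\cite{BBJK} is the basic model of this gain. There are $m$ messages and $n$ clients. Each client holds some messages as side information and requests another one. A linear index code may serve all of them with $T\ll n$ transmissions.

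The code depends on the requests and on the side information, and so it discloses something about them. To reduce the disclosure, Karmoose, Song, Cardone and Fragouli~\cite{KSCF} introduced \emph{$k$-limited-access schemes}. These transform a given code so that every client needs only $k$ of the transmissions. The schemes of~\cite{KSCF} use at most $\min\{n,k2^{\lceil T/k\rceil\}}\!\}$ transmissions, and a counting argument shows that the exponential growth is unavoidable for their class of transformations. For constant $k$, a polynomial share or even all of the coding gain may thus be lost.

Moreover, even $k=1$ does not stop the leakage. Suppose that a client requests $\bb_1$, holds $\bb_2$ and $\bb_3$, and is given the single transmission $\bb_1+\bb_2$. She can infer that somebody probably requests $\bb_2$ and holds $\bb_1$. Uncoded transmission avoids this, but gives up the gain altogether.

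We therefore ask: \emph{How much bandwidth does limited access really require? Can any coding gain survive if a client must learn nothing about the other clients?} We answer both questions in the worst case over instances, for messages that are long enough to be split into many packets. Rates are measured in message lengths. The privacy results assume that clients do not collude and observe only the bits assigned to them. Our contributions are as follows.

\begin{itemize}
\item We show that limited access has linear, rather than exponential, cost. Every linear code of rate $T$ yields a $k$-limited-access scheme of rate $k(T-1)/(k-1)$, for $1<k\le T$ and any number of clients. For $T=20$ and $k=2$ the rate is $38$, where the universal scheme of~\cite{KSCF} uses $2046$ transmissions.
\item We show that, for an additional rate of at most $k$, each client can be made to learn only the one linear combination from which she decodes.
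\item We prove matching converses for every real $T>2$. They hold for all schemes, including nonlinear ones that ignore the given code. This determines the worst-case rate--locality trade-off of index coding~\cite{HL,NKLD} in terms of the linear broadcast rate.
\item We construct schemes with $k=2$ and rate at most $6\sqrt{mT}$ in which a client learns nothing about the other requests and side information sets, beyond the public fact that a linear code of rate at most $T$ exists. We show that rate $\frac13\min\{n,\sqrt{mT}\}$ is necessary. For instance, when $m=n$ and $T$ is constant, perfect privacy costs $\Theta(\sqrt n)$ transmissions instead of $n$.
\end{itemize}

Section~\ref{sec:setup} gives the notation and the model, and Section~\ref{sec:privacy} defines the levels of privacy. Section~\ref{sec:access} determines the cost of limited access. Section~\ref{sec:perfect} treats perfect privacy. Section~\ref{sec:related} reviews earlier work and Section~\ref{sec:conclusion} concludes. The lower bounds are proved in the appendices.

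\section{Notation and Problem Formulation}\label{sec:setup}

\noindent\textbf{Notation.} We write $[n]=\{1,\dots,n\}$, and $\Set J^{\mathsf c}$ for the complement of a set $\Set J$. Subscripts that are sets select sub-tuples. Logarithms and entropies are in base $2$.

\smallskip\noindent\textbf{Index Coding.} The messages $\bb_1,\dots,\bb_m$ are independent and uniform on $\F_2^F$, and $\bB$ denotes all of them. Client $i\in[n]$ holds $\bB_{\Set S_i}$ and requests $\bb_{q_i}$, where $q_i\notin\Set S_i$. Requests need not be distinct. An \emph{instance} is the list of the pairs $(q_i,\Set S_i)$.

In an \emph{$(a,\ell)$ linear code}, each message is cut into $\ell$ packets, and these form the $m\ell$ rows of $\bB$. The server sends $\bY=\bA\bB$, where $\bA=[\bA_1\cdots\bA_m]\in\F_2^{a\times m\ell}$. Client $i$ has a decoding matrix $\bD_i\in\F_2^{\ell\times a}$. Her \emph{row}
\[
\bG_i=\bD_i\bA=[\bG_{i1}\cdots\bG_{im}]
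\]
consists of $\ell\times\ell$ blocks, with $\bG_{iq_i}$ invertible and $\bG_{ij}=\mathbf 0$ for $j\notin\Set S_i\cup\{q_i\}$. Hence $\bD_i$ has rank $\ell$, and she can decode from $\bG_i\bB=\bD_i\bY$. The rate is $T=a/\ell$. The code is \emph{scalar} if $\ell=1$, which is the case considered in~\cite{KSCF}.

\smallskip\noindent\textbf{Transmission Protocol.} Let $k\ge1$ be real. In a \emph{$k$-limited-access scheme}, the server knows the instance and has private randomness. As in~\cite{KSCF}, it sends each client a private header $K_i$. The tuple $K=(K_1,\dots,K_n)$ is independent of $\bB$. The server then broadcasts $Z\in\F_2^N$, an arbitrary function of the messages and the randomness. The header $K_i$ specifies a set $\Set R_i\subseteq[N]$ with $|\Set R_i|\le kF$. The \emph{view} of client $i$ is
\[
V_i=(K_i,Z_{\Set R_i}),
\]
and $(V_i,\bB_{\Set S_i})$ must determine $\bb_{q_i}$. Thus $k$ is the locality of~\cite{NKLD}.

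The protocol of~\cite{KSCF} withholds coding coefficients but shows all payloads to every client. A client who knows many messages can recover coefficients from those payloads, so we count payloads as part of the view and restrict them too. We take this restriction as part of the model. One way to implement it, with computational security, is to encrypt each broadcast packet under its own short key and to put the appropriate keys in $K_i$.

\smallskip\noindent\textbf{Problem Formulation.} A rate $R$ is \emph{achievable} if there are schemes with $F\to\infty$, $\limsup N/F\le R$ and headers of $o(F)$ bits. We seek the smallest rate that can be guaranteed for every instance with a linear code of rate $T$, for a given $k$ and a given level of privacy.

\section{Levels of Privacy}\label{sec:privacy}

When messages are split, $k$ alone is no longer a measure of privacy, because a client may read a small part of every row of $\bY$. We therefore place conditions directly on the view.

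\begin{definition}
A scheme is \emph{secure} if $I(\bB;V_i\mid\bb_{q_i},\bB_{\Set S_i})=0$ for all $i$.
\end{definition}

\begin{definition}
A construction that turns $(a,\ell)$ linear codes into schemes is \emph{row-private} if the law of $V_i$ given $\bB$ is determined by $\bG_i$, by $\bG_i\bB$ and by the public parameters $a,\ell,k,F$.
\end{definition}

\begin{definition}
Consider a class of instances and one scheme for each of them, all with the same $F$ and $N$. These schemes are \emph{perfectly private} if, for each $i$, the joint law of $(\bB,V_i)$ depends on the instance only through $(q_i,\Set S_i)$.
\end{definition}

Security concerns the contents of the messages. The other two notions concern the instance, and they protect it even from a client who obtains the whole library. We can compare them with~\cite{KSCF} through the maximal information leakage $\Set L$ of~\cite{IKW}.

\begin{proposition}\label{prop:metrics}
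A row-private construction gives secure schemes. Suppose further that the instance and the code are random and independent of $\bB$, with fixed public parameters, and condition on $(q_i,\Set S_i)$.
\begin{itemize}
\item For scalar codes, row privacy gives $\Set L(\bA\to(V_i,\bB))\le|\Set S_i|$.
\item Under perfect privacy, $(V_i,\bB)$ is independent of the instance, for every prior on the class.
\end{itemize}
\end{proposition}
\begin{proof}
Security holds because $\bG_i\bB$ is a function of $(\bb_{q_i},\bB_{\Set S_i})$. Under row privacy, $\bA-\bG_i-(V_i,\bB)$ is a Markov chain, and a scalar row takes at most $2^{|\Set S_i|}$ values. The leakage along a Markov chain is at most the logarithm of the alphabet size of the middle variable~\cite{IKW}. The last claim restates the definition.
\end{proof}

The corresponding guarantee in~\cite{KSCF} is a leakage of $O(|\Set S_i|+mk)$.

\section{Construction of $k$-limited-access Schemes}\label{sec:access}

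For real $T>1$ and $k>1$, define
\begin{equation}\label{eq:R}
R_0(T,k)=\max\left\{T,\frac{k(T-1)}{k-1}\right\},\qquad
R_1(T,k)=\min_{1<\kappa\le k}\left\{\kappa+\frac{\kappa(T-1)}{\kappa-1}\right\}.
\end{equation}
The minimum is attained at $\kappa=\min\{k,1+\sqrt{T-1}\}$. Both functions are continuous, and both increase with $T$. Our first main result is the following.

\begin{theorem}\label{thm:access}
Let $k>1$.
\begin{itemize}
\item[(a)] On every instance with a linear code of rate $T>1$, the rate $R_0(T,k)$ is achievable by $k$-limited-access schemes. The rate $R_1(T,k)$ is achievable by a row-private construction.
\item[(b)] For all real $T>2$ and $\epsilon>0$, there is an instance with a linear code of rate at most $T$ on which every rate achievable by $k$-limited-access schemes is at least $R_0(T,k)-\epsilon$. Every rate achievable on it by secure $k$-limited-access schemes is at least $R_1(T,k)-\epsilon$.
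\item[(c)] For every integer $T\ge2$, there is an instance with a scalar code of length $T$ on which both bounds in (b) hold for all $k\ge2$, with $\epsilon$ replaced by $O(\log T)$. The implied constant is absolute.
\end{itemize}
\end{theorem}
\begin{proof}
Part (a) is proved in Sections~\ref{sec:s1} and~\ref{sec:s2}. Parts (b) and (c) are proved in Appendix~\ref{app:converse}.
\end{proof}

In particular, with $k=2$ the rate $2T-2$ always suffices, and $2T$ suffices for row privacy. There is no conflict with the exponential lower bound of~\cite{KSCF}, which concerns combinations of whole messages.

\subsection{Proof of Theorem~\ref{thm:access}(a): the Rate $R_0$}\label{sec:s1}

The idea is to let each client read a small fraction of \emph{all} of $\bY$. This fraction then plays the role of a cache in the delivery scheme of Maddah-Ali and Niesen~\cite{MN}, and she needs to read only the delivery packets that are addressed to her. We call the result Scheme-1.

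If $k\ge T$, the server simply sends $\bY$. Otherwise, take $M\ge n$, put $\bD_j=\mathbf 0$ for $n<j\le M$, and let $0\le t<M$. Split the columns of $\bY$ into equal pieces $\bY(\Set X)$, indexed by the $t$-subsets $\Set X$ of $[M]$. The server broadcasts all the pieces and, for every $(t+1)$-subset $\Set W$ of $[M]$,
\begin{equation}\label{eq:parity}
\mathbf P(\Set W)=\sum_{j\in\Set W}\bD_j\bY(\Set W\setminus\{j\}).
\end{equation}
Client $i$ reads everything that is indexed by a set containing $i$.

If $i\in\Set X$, she computes $\bD_i\bY(\Set X)$ directly. If $i\notin\Set X$, she has read every piece occurring in $\mathbf P(\Set X\cup\{i\})$ except $\bY(\Set X)$, so she obtains $\bD_i\bY(\Set X)$ by cancellation. Hence she recovers $\bD_i\bY$. The matrices $\bD_j$ are sent in the header, whose length does not depend on $F$. Counting pieces gives
\[
\frac NF=T+\frac{M-t}{t+1},\qquad \frac{|\Set R_i|}F=\frac{Tt}{M}+\frac{M-t}M=1+(T-1)\frac tM .
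\]
Take $t=\lfloor M(k-1)/(T-1)\rfloor$. Then $|\Set R_i|\le kF$, and as $M\to\infty$ the rate tends to $T-1+(T-1)/(k-1)=R_0(T,k)$.

\smallskip\noindent\textbf{Example:} Let $T=3$, $\ell=1$, and let seven clients have the seven nonzero decoding vectors. With $M=7$ and $t=2$, each row of $\bY$ is cut into $21$ packets. The server sends these $63$ packets and $35$ sums such as
$\bD_1\bY(\{2,3\})+\bD_2\bY(\{1,3\})+\bD_3\bY(\{1,2\})$.
Each client reads $18+15$ packets. The rate is $14/3$, with $k=11/7$.

\subsection{Proof of Theorem~\ref{thm:access}(a): the Rate $R_1$}\label{sec:s2}

Scheme-1 shows a client parts of $\bY$ and the decoding matrices of the others. Scheme-2 hides the former by secret sharing, and the latter by serving every possible decoding matrix. To attain the exact rate, we secret-share only $a-\ell$ of the $a$ rows, adapting an idea from private caching~\cite{FLK}.

\smallskip\noindent\textbf{Step-1: Slots.} Let $\bDel_1,\dots,\bDel_M$ be all the matrices of rank $\ell$ in $\F_2^{\ell\times a}$. The server draws a uniformly random invertible $\mathbf U\in\F_2^{a\times a}$. Client $i$ is assigned the \emph{slot} $j$ for which $\bDel_j=\bD_i\mathbf U^{-1}$, and her header is $(j,\bG_i)$. Her slot is uniform on $[M]$, and $\bDel_j\mathbf U\bY=\bG_i\bB$.

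\smallskip\noindent\textbf{Step-2: Normalization.} Let $\theta_1,\dots,\theta_a$ be a basis of $\F_{2^a}$ over $\F_2$, and let $\mathbf E=(\theta_r^{2^{s-1}})_{r,s\in[a]}$. A square matrix of this form (a Moore matrix) is invertible whenever the entries of its first column are independent over $\F_2$. This applies to $\mathbf E$. Since squaring is $\F_2$-linear, it also applies to the first $\ell$ columns of $\bDel_j\mathbf E$. We can therefore write $\bDel_j\mathbf E=\mathbf C_j[\mathbf I_\ell\ \ \bL_j]$ with $\mathbf C_j$ invertible.

Regard the packets as vectors over $\F_{2^a}$. Let $\bY'$ consist of the first $\ell$ rows of $\mathbf E^{-1}\mathbf U\bY$, and let $\bY''$ consist of the other $a-\ell$ rows. If client $i$ has slot $j$, then
\begin{equation}\label{eq:normal}
\bY'+\bL_j\bY''=\mathbf C_j^{-1}\bG_i\bB .
\end{equation}

\smallskip\noindent\textbf{Step-3: Packet spaces.} Let $\Set C^r$ be the space of functions from the $r$-subsets of $[M]$ to $\F_{2^a}$, with $\Set C^{-1}=\Set C^{M+1}=0$. Define $\xi_j:\Set C^r\to\Set C^{r+1}$ and $\iota_j:\Set C^r\to\Set C^{r-1}$ by
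\[
(\xi_jf)(\Set X)=\begin{cases}f(\Set X\setminus\{j\}),&j\in\Set X,\\0,&j\notin\Set X,\end{cases}
\qquad
(\iota_jf)(\Set X)=\begin{cases}0,&j\in\Set X,\\f(\Set X\cup\{j\}),&j\notin\Set X,\end{cases}
\]
and put $\delta=\sum_h\xi_h$. Knowing $\iota_jf$ is the same as knowing $f$ on the sets that contain $j$. In characteristic $2$, the definitions show that $\iota_j\xi_h+\xi_h\iota_j$ is the identity for $h=j$ and zero otherwise. Also, the $\xi_h$ commute and square to zero. Consequently
\begin{equation}\label{eq:homotopy}
\iota_j\delta+\delta\iota_j=\mathrm{id},\qquad\delta^2=0,\qquad\iota_j^2=0 .
\end{equation}
Let $\Set C_0^r=\Set C^r\cap\ker\delta$. By~\eqref{eq:homotopy},
\begin{equation}\label{eq:bij}
\iota_j:\Set C_0^r\longrightarrow\Set C^{r-1}\cap\ker\iota_j\quad\text{is a bijection with inverse }\delta .
\end{equation}
Hence $\dim\Set C_0^r=\binom{M-1}{r-1}$. Fix $0\le t<M$, take $F=a\ell\binom{M-1}t$, and identify the space of packets with $\Set C_0^{t+1}$. The operators above act on each row of a matrix of packets, so they commute with left multiplication by matrices over $\F_{2^a}$.

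\smallskip\noindent\textbf{Step-4: Broadcast.} The server draws $\bW\in(\Set C^t)^{a-\ell}$ uniformly subject to $\delta\bW=\bY''$. Such a $\bW$ exists by~\eqref{eq:bij}. The server broadcasts $\bW$ and
\[
\mathbf P=\bY'+\sum_{h=1}^M\xi_h\bL_h\bW\ \in(\Set C^{t+1})^\ell .
\]
A client in slot $j$ reads their values on the sets containing $j$. That is, she reads $\iota_j\bW$ and $\iota_j\mathbf P$.

\smallskip\noindent\textbf{Decoding and privacy.} The commutation rule gives
$\iota_j\mathbf P=\iota_j\bY'+\bL_j\bW+\sum_h\bL_h\xi_h\iota_j\bW$,
and~\eqref{eq:homotopy} gives $\bW=\iota_j\bY''+\delta\iota_j\bW$. Combining these with~\eqref{eq:normal}, we get
\begin{equation}\label{eq:key}
\iota_j\mathbf P=\iota_j\big(\mathbf C_j^{-1}\bG_i\bB\big)+\sum_{h=1}^M(\bL_j+\bL_h)\,\xi_h\,(\iota_j\bW).
\end{equation}
The client subtracts the sum and applies $\mathbf C_j\delta$. By~\eqref{eq:bij}, this yields $\bG_i\bB$.

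Now fix $\bB$ and $\mathbf U$. The rows of $\bW$ are independent and uniform on cosets of $\Set C_0^t$. By~\eqref{eq:bij}, $\iota_j\bW$ is then uniform on $(\Set C^{t-1}\cap\ker\iota_j)^{a-\ell}$. By~\eqref{eq:key}, $\iota_j\mathbf P$ is a fixed function of $j$, $\iota_j\bW$ and $\bG_i\bB$. Since $j$ is uniform, the construction is row-private. Longer messages are handled block by block, with the same $\mathbf U$ and a fresh $\bW$, so the header does not grow with $F$.

\smallskip\noindent\textbf{Rate.} Dividing the numbers of symbols by $\ell\binom{M-1}t$, we obtain
\[
\frac NF=(T-1)\frac M{M-t}+\frac M{t+1},\qquad\frac{|\Set R_i|}F=1+(T-1)\frac t{M-t}.
\]
Given $1<\kappa\le k$, put $p=(\kappa-1)/(T+\kappa-2)$ and $t=\lfloor pM\rfloor$. Then $|\Set R_i|\le\kappa F$ and
\[
\frac NF\le\frac{T-1}{1-p}+\frac1p=\kappa+\frac{\kappa(T-1)}{\kappa-1}.
\]
This proves part (a) of Theorem~\ref{thm:access}.

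\subsection{Shorter Messages}

The message size in Scheme-2 is doubly exponential in $a\ell$. A small loss in rate removes one exponential, as we show in Appendix~\ref{app:short}.

\begin{proposition}\label{prop:short}
Let $k\ge2$ and $0<\epsilon\le1$. There is a row-private $k$-limited-access construction for $(a,\ell)$ linear codes with rate at most $(1+\epsilon)k(T+k)/(k-1)$ and with $\log F$ bounded by a polynomial in $a$ and $1/\epsilon$.
\end{proposition}

For scalar codes with $n=\Theta(2^T)$, which is the regime of the exponential bound in~\cite{KSCF}, this message size is quasi-polynomial in $n$.

\section{Constructions for Perfect Privacy}\label{sec:perfect}

Scheme-2 still reveals $\bG_i$, and the example in the introduction shows that this matters. Let $\Set I(n,m,T)$ be the class of all instances with $n$ clients and $m$ messages that have a linear code of rate at most $T$. Let $R^\star_k(n,m,T)$ be the infimum of the rates achievable on this class by perfectly private $k$-limited-access schemes. Our second main result determines it within a constant factor.

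\begin{theorem}\label{thm:perfect}
For all integers $1\le T\le n\le m$ and all $k\ge2$,
\begin{equation}\label{eq:perfect}
\tfrac13\min\big\{n,\sqrt{mT}\big\}\ \le\ R_k^\star(n,m,T)\ \le\ \min\big\{n,\,4\sqrt{mT}+2T\big\}.
\end{equation}
The schemes that give the upper bound are also secure. The lower bound holds for every message size and every header length, and it holds already on the subclass of instances with scalar codes.
\end{theorem}

The lower bound is proved in Appendix~\ref{app:perfect}. For the upper bound, we replace the given code by a random code in which each single row is uninformative. Scheme-2 then ensures that a client sees only that row.

The idea is easiest to see for a scalar code. Color the messages independently with $s$ colors, and apply the code to each color class separately, at rate $sT$. A side information message that occurred in a client's row now stays there with probability $1/s$. In addition, send the roughly $m/s$ messages of the first color uncoded. A side information message that did not occur in her row is inserted as a decoy if it has the first color, which also has probability $1/s$. The new row is supported on her request and a random subset of $\Set S_i$ whose law does not depend on the code. The next lemma implements this with a fixed length, and for vector codes.

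\begin{lemma}\label{lem:random}
Let $s\in[m]$. Every $(a,\ell)$ linear code of rate $T$ can be transformed into a random $(a',\ell')$ linear code for the same instance such that:
\begin{itemize}
\item $a'$ and $\ell'$ depend only on $a,\ell,m,s$, and $1<a'/\ell'\le sT+m/s$;
\item the law of the new row of client $i$ depends only on $(q_i,\Set S_i)$ and on $\ell,m,s$.
\end{itemize}
\end{lemma}
\begin{proof}
Take a prime $P$ with $m<P\le2m$. The $L=P(P-1)$ maps $j\mapsto((\alpha j+\beta)\bmod P)\bmod s$, with $\alpha,\beta\in\F_P$ and $\alpha\ne0$, are colorings $\chi_1,\dots,\chi_L$ of $[m]$. Any two messages receive the same color under at most $L_0=\lfloor L/s\rfloor$ of them~\cite{CW}.

Cut message $j$ into $\ell'=\ell L$ packets, the rows of a matrix $\bB_j$. Draw independent uniformly random invertible matrices $\bPi_1,\dots,\bPi_m\in\F_2^{\ell'\times\ell'}$. Split $\bPi_j\bB_j$ into consecutive pieces $\mathbf X_{j,1},\dots,\mathbf X_{j,L}$ of $\ell$ rows each. The new code consists of

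\smallskip\noindent 1) the sums $\sum_{j:\chi_r(j)=y}\bA_j\mathbf X_{j,r}$, for every $r\in[L]$ and every color $y$;

\noindent 2) the pieces $\mathbf X_{j,r}$, for every $j\in[m]$ and $r\le L_0$.

\smallskip\noindent Thus $a'=sLa+m\ell L_0$ with $L_0\ge1$, which gives the first claim.

For each $r$, apply $\bD_i$ to the sum in 1) with $y=\chi_r(q_i)$. Stacking the results gives $\sum_j\mathbf M_{ij}\bPi_j\bB_j$. Here $\mathbf M_{ij}$ is block diagonal, and its $r$-th block is $\bG_{ij}$ if $\chi_r(j)=\chi_r(q_i)$ and zero otherwise. So $\mathbf M_{iq_i}$ is invertible, and $\mathbf M_{ij}=\mathbf 0$ for $j\notin\Set S_i\cup\{q_i\}$.

For $j\in\Set S_i$, the columns of $\mathbf M_{ij}$ lie in the coordinate subspace $\Lambda(q_i,j)\subseteq\F_2^{\ell'}$ formed by the blocks $r$ with $\chi_r(j)=\chi_r(q_i)$. This subspace has dimension at most $\ell L_0$. By adding combinations of the packets in 2), we can replace the first $\ell L_0$ columns of $\mathbf M_{ij}$ by any vectors. We replace them by vectors that span $\Lambda(q_i,j)$, for each $j\in\Set S_i$. This defines the new decoding matrix of client $i$. Her new row has blocks $\mathbf M'_{ij}\bPi_j$, where the $\mathbf M'_{ij}$ are deterministic and have column space
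\[
\F_2^{\ell'}\ \text{ if }j=q_i,\qquad\Lambda(q_i,j)\ \text{ if }j\in\Set S_i,\qquad\{\mathbf 0\}\ \text{ otherwise}.
\]
Hence the new code is valid for the instance.

Two square matrices have the same column space exactly when they differ by an invertible right factor. Therefore $\mathbf M'_{ij}\bPi_j$ is uniform among the matrices with the stated column space. These blocks are independent across $j$, and their column spaces are determined by $(q_i,\Set S_i)$. This gives the second claim.
\end{proof}

\begin{proof}[Proof of the upper bound in Theorem~\ref{thm:perfect}]
Rate $n$ is achieved by sending $\bb_{q_1},\dots,\bb_{q_n}$ and letting client $i$ read only the $i$-th of them.

For the other bound, note that the class is finite. By repeating codes over several blocks and appending zero rows, we may assume that every instance in it has a $(T\ell,\ell)$ code, with a common $\ell$. Apply Lemma~\ref{lem:random} with $s=\lceil\sqrt{m/T}\,\rceil$. The resulting code has rate $T'\le2\sqrt{mT}+T$. Apply Scheme-2 to it with $\kappa=2$. The rate is at most $2T'$, and $F$ and $N$ are the same for all instances.

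Let $\bG'_i$ be the new row of client $i$. Given $\bB$ and the random code, the law of $V_i$ is determined by $(\bG_i',\bG_i'\bB)$. The row $\bG'_i$ is independent of $\bB$, and its law depends only on $(q_i,\Set S_i)$. Hence the law of $V_i$ given $\bB$ depends only on $q_i$, $\Set S_i$, $\bb_{q_i}$ and $\bB_{\Set S_i}$. This is both perfect privacy and security.
\end{proof}

The same proof gives $R_k^\star(n,m,T)\le R_1(2\sqrt{mT}+T,k)$ for every $k>1$. Thus the order of the optimal rate is the same for any fixed $k>1$. On the subclass with scalar codes, Proposition~\ref{prop:short} gives rate $O(\sqrt{mT})$ with $\log F$ polynomial in $m$.

\section{Related Work}\label{sec:related}

The privacy of requests and side information in index coding was raised in~\cite{KSCF17}. The closest work to ours is~\cite{KSCF}, which introduced $k$-limited-access schemes and bounded their leakage. Both papers give partial privacy. Secure index coding~\cite{DSC} and private index coding with shared keys~\cite{NPRM} protect the contents of the messages, and treat the instance as public.

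Locally decodable index codes were introduced by Haviv and Langberg~\cite{HL}. Natarajan, Krishnan, Lalitha and Dau~\cite{NKLD} formulated the rate--locality trade-off for long messages. They determined it at locality one, for the directed $3$-cycle, and for linear codes on some further families. Their general method for reaching a prescribed locality from a given linear code uses covering codes, and is exponential in $T/k$. Covering codes also underlie work on access to stored linear combinations~\cite{ZYES,RRT}. We know of no earlier bound that is linear in $T$ at constant locality for all instances.

Our constructions borrow from coded caching, although the clients here have no designed caches. The sums in~\eqref{eq:parity} are those of~\cite{MN}, in the form used for linear demands in~\cite{WSJTC}. Secret sharing was combined with caching in~\cite{RPKP}, and virtual users were used to hide demands in~\cite{WC}. Fang, Liu and Kang~\cite{FLK} share only the differences from a reference file and supply the missing part through cached masks. This suggested Steps 2--4 of Scheme-2, and the quantities $1+(T-1)t/(M-t)$ and $M/(t+1)$ are the memory and rate of their scheme. In our setting such masks would have to be broadcast, and~\eqref{eq:homotopy} lets us do without them. Proposition~\ref{prop:short} uses the nearly orthogonal directions of~\cite{FLNRRS,GKK}; the link between the graphs built there and caching is due to~\cite{STD}.

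The instances in Appendix~\ref{app:converse} are directed subspace versions of the graphs that Peeters~\cite{Pee} used for minrank. The interval argument there is in the spirit of the bounds for cyclic instances in~\cite{BKL}, and the bit-by-bit comparison of entropies follows the usual proof of Shearer's inequality.

\section{Conclusion}\label{sec:conclusion}

We studied the bandwidth cost of privacy for instances with a linear code of rate $T$ and long messages. For $T>2$ and $1<k\le T$, the worst-case rate with access $k$ is exactly $k(T-1)/(k-1)$. Confining each client's knowledge to her own row adds at most $k$. Hiding that row as well is more expensive, with optimal rate $\Theta(\min\{n,\sqrt{mT}\})$, but a large coding gain remains whenever $mT\ll n^2$.

Our schemes use very long messages, and we do not know whether polynomial lengths suffice. We also leave open the leading constant in Theorem~\ref{thm:perfect}, the case of colluding clients, and the transformation of nonlinear index codes.

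\appendices
\section{Proof of Theorem~\ref{thm:access}(b) and (c)}\label{app:converse}

\noindent\textbf{The instance.} Fix a power of two $Q$ and integers $\ell,g\ge1$ and $a\ge2\ell+g$. Put
\[
x=a-\ell-g,\qquad\tau=x/\ell\ge1,\qquad\lambda=Q^{-g/2}.
\]
There is one client for each pair $c=(U,W)$ of subspaces with $U\oplus W=\F_Q^a$ and $\dim U=\ell$. She requests a message $\bb_c$ of her own. For a subspace $X$, let $\Set J(X)=\{(U,W):U\subseteq X\}$. Client $c=(U,W)$ holds all messages except $\bb_c$ and those in $\Set J(W)$.

This instance has a linear code of rate $a/\ell$. Regard $\bb_c$ as a sequence of vectors of $U$, and broadcast the sum of all messages. Client $c$ subtracts her side information and projects onto $U$ along $W$. This code is linear over $\F_2$, and it is scalar if $Q=2$ and $\ell=1$.

In what follows, $c=(U,W)$ is a uniformly random client, and $X$ is a uniformly random $x$-dimensional subspace of $W$. Then $X$ is uniform among all $x$-dimensional subspaces. Entropies are evaluated for fixed $c$ and $X$, and $\E$ averages over these choices.

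\begin{lemma}\label{lem:mix}
If $\varphi(c)$ and $\psi(X)$ take values in $[0,1]$, then $\E[\varphi\psi]\ge\E\varphi\,\E\psi-\lambda/4$.
\end{lemma}
\begin{proof}
Write $\langle z\rangle=(Q^z-1)/(Q-1)$. The Grassmann graph joins two $y$-dimensional subspaces of $\F_Q^a$ if they meet in dimension $y-1$. It is connected and regular. Its eigenvalues are
$Q^{j+1}\langle y-j\rangle\langle a-y-j\rangle-\langle j\rangle$
for $0\le j\le\min\{y,a-y\}$, with $j=0$ giving the degree~\cite[Thm.~9.3.3]{BCN}.

Let $\mathbf N$ be the inclusion matrix between dimensions $y$ and $y+1$. Then $\mathbf N\mathbf N^{\mathsf T}$ is the adjacency matrix of this graph plus $\langle a-y\rangle\mathbf I$. Its eigenvalues are therefore $Q^j\langle y+1-j\rangle\langle a-y-j\rangle$. Since $\langle z-j\rangle\le Q^{-j}\langle z\rangle$, the $j$-th of these is at most $Q^{-j}$ times the largest. So averaging a mean-zero function over the hyperplanes of a $(y+1)$-dimensional subspace multiplies its $L^2$ norm by at most $Q^{-1/2}$.

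We can obtain $X$ from $W$ by taking a random hyperplane $g$ times. Hence $\E[\psi\mid W]$ has standard deviation at most $\lambda/2$. Given $W$, the subspace $X$ is independent of $c$, and $\varphi$ has standard deviation at most $1/2$. The claim follows from the Cauchy--Schwarz inequality.
\end{proof}

\begin{lemma}\label{lem:interval}
For every finite random variable $Y$ jointly distributed with the messages,
\[
\E\,H(Y\mid\bB_{\Set J(X)^{\mathsf c}})\ \ge\ H(Y\mid\bB)+\tau u,\qquad\text{where }u=\E\,I(\bb_c;Y\mid\bB_{\Set S_c}).
\]
\end{lemma}
\begin{proof}
The function $f(\Set J)=H(Y\mid\bB_{\Set J^{\mathsf c}})=H(Y,\bB_{\Set J^{\mathsf c}})-F|\Set J^{\mathsf c}|$ is nondecreasing and submodular. If $c=(U,W)$ and $\Set J\subseteq\Set J(W)$, then the independence of the messages gives
\begin{equation}\label{eq:gain}
f(\Set J\cup\{c\})-f(\Set J)=I(\bb_c;Y\mid\bB_{(\Set J\cup\{c\})^{\mathsf c}})\ge I(\bb_c;Y\mid\bB_{\Set S_c}).
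\end{equation}

Let $e_1,\dots,e_a$ be a uniformly random ordered basis of $\F_Q^a$. For $1\le s\le a-\ell+1$, put $U_s=\mathrm{span}(e_s,\dots,e_{s+\ell-1})$, and let $\alpha_s$ be the expectation of $f(\Set J(U_1)\cup\dots\cup\Set J(U_s))$. Put $\alpha_0=f(\emptyset)$. Apply submodularity to the unions over $1,\dots,s$ and over $2,\dots,s+1$. A cyclic shift preserves the law of the basis, so $2\alpha_s\ge\alpha_{s-1}+\alpha_{s+1}$. Thus the increments $\alpha_s-\alpha_{s-1}$ are nonincreasing.

The client $(U_1,\mathrm{span}(e_{\ell+1},\dots,e_a))$ is uniform, so~\eqref{eq:gain} gives $\alpha_1-\alpha_0\ge u$. The client $(U_{a-\ell+1},\mathrm{span}(e_1,\dots,e_{a-\ell}))$ is also uniform, and her second subspace contains $U_1,\dots,U_{a-2\ell+1}$. Hence $\alpha_{a-\ell+1}-\alpha_{a-2\ell+1}\ge u$. This difference is the sum of the last $\ell$ increments, so every earlier increment is at least $u/\ell$. Therefore
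\[
\alpha_{x-\ell+1}\ge\alpha_0+u+(x-\ell)u/\ell=\alpha_0+\tau u .
\]
Finally, $U_1,\dots,U_{x-\ell+1}$ lie in $\mathrm{span}(e_1,\dots,e_x)$, which has the same law as $X$.
\end{proof}

For $\sigma\in\{0,1\}$ and $p\in[0,1]$, let
\[
\phi_\sigma(p)=\frac{p(1-\sigma p)}{1-\sigma p+\tau p}.
\]
This function is concave, since $\phi_\sigma''(p)=-2\tau(1-\sigma p+\tau p)^{-3}$.

\begin{lemma}\label{lem:main}
Consider a $k$-limited-access scheme for this instance, with $R=N/F$ and $H(K)\le\eta F$. Let $\sigma=0$, or let $\sigma=1$ and assume that the scheme is secure. Then there is $p\in[0,1]$ such that
\[
pR\le k\qquad\text{and}\qquad1\le R\,\phi_\sigma(p)+\lambda R+\eta .
\]
\end{lemma}
\begin{proof}
If $\sigma=1$, then every client satisfies
\[
I(\bB;Z_{\Set R_c}\mid\bb_c,\bB_{\Set S_c},K)\le I(\bB;V_c,K\mid\bb_c,\bB_{\Set S_c})\le H(K).
\]
So there is a value of $K$ conditioned on which
\begin{equation}\label{eq:leak}
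\E\,I(\bB;Z_{\Set R_c}\mid\bb_c,\bB_{\Set S_c})\le\eta F .
\end{equation}
We condition on this value from now on, or on any value if $\sigma=0$. The sets $\Set R_c$ are then fixed, and the messages are still independent and uniform.

Let $p_r$ be the fraction of clients who read bit $r$, so that $\sum_rp_r\le kF$. Number the bits so that $p_1\ge\dots\ge p_N$. Write $Z^r=Z_{[r]}$ and $Z_c^r=Z_{\Set R_c\cap[r]}$, and put
\[
h_r(X)=H(Z_r\mid Z^{r-1},\bB_{\Set J(X)^{\mathsf c}})\in[0,1],\qquad h_r=\E\,h_r(X).
\]
Define $v_r$ and $w_r$ through their partial sums:
\[
\sum_{j\le r}v_j=\E\,I(\bb_c;Z_c^r\mid\bB_{\Set S_c}),\qquad
\sum_{j\le r}w_j=\E\,H(Z_c^r\mid\bb_c,\bB_{\Set S_c}).
\]
They measure the useful information and the interference that bit $r$ brings to an average client. Decodability gives $\sum_{j\le N}v_j=F$.

We have $(\bb_c,\bB_{\Set S_c})=\bB_{\Set J(W)^{\mathsf c}}$ and $X\subseteq W$. Since conditioning reduces entropy, Lemma~\ref{lem:mix} gives
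\begin{equation}\label{eq:w}
w_r\ge\E\big[1\{r\in\Set R_c\}\,h_r(X)\big]\ge p_rh_r-\lambda/4 .
\end{equation}
Also, $v_r+w_r=\E[1\{r\in\Set R_c\}H(Z_r\mid Z_c^{r-1},\bB_{\Set S_c})]\le p_r$. Hence
\begin{equation}\label{eq:first}
v_r\le p_r(1-h_r)+\lambda/4 .
\end{equation}

Lemma~\ref{lem:interval} with $Y=Z^r$ gives $\sum_{j\le r}h_j\ge H(Z^r\mid\bB)+\tau\sum_{j\le r}v_j$. If $\sigma=1$, then~\eqref{eq:leak} and~\eqref{eq:w} give
\[
H(Z^r\mid\bB)\ge\E\,H(Z_c^r\mid\bB)\ge\sum_{j\le r}w_j-\eta F\ge\sum_{j\le r}p_jh_j-\lambda N/4-\eta F .
\]
So for either value of $\sigma$, and for every $r$,
\begin{equation}\label{eq:second}
\sum_{j\le r}\big(\tau v_j-(1-\sigma p_j)h_j\big)\le\lambda N/4+\eta F .
\end{equation}

Let $\mu_j=p_j/(1-\sigma p_j+\tau p_j)$ and $\nu_j=1-\tau\mu_j$. Both lie in $[0,1]$, the $\mu_j$ are nonincreasing, and $\mu_j(1-\sigma p_j)=\nu_jp_j=\phi_\sigma(p_j)$. Multiply~\eqref{eq:second} by $\mu_r-\mu_{r+1}\ge0$, where $\mu_{N+1}=0$, and sum over $r$. Separately, multiply~\eqref{eq:first} by $\nu_r$ and sum over $r$. The results are
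\begin{align*}
\sum_j\tau\mu_jv_j&\le\sum_j\phi_\sigma(p_j)h_j+\lambda N/4+\eta F,\\
\sum_j\nu_jv_j&\le\sum_j\phi_\sigma(p_j)(1-h_j)+\lambda N/4 .
\end{align*}
Adding them gives $F\le\sum_j\phi_\sigma(p_j)+\lambda N/2+\eta F$. The lemma follows from concavity, with $p=\frac1N\sum_jp_j$.
\end{proof}

\noindent\textbf{The bound on the rate.} Put $\bar R=R_\sigma(T,k)$. Assume that $\lambda\bar R<1$, and let $\gamma=1/(1-\lambda\bar R)$. Consider a sequence of schemes that achieves a rate below $\bar R$. Along a subsequence, the quantities $R$ and $p$ of Lemma~\ref{lem:main} converge and $\eta\to0$. The limits satisfy $pR\le k$ and $\gamma R\,\phi_\sigma(p)\ge1$. In particular, $\phi_\sigma(p)>0$. Put
\[
\kappa=\frac p{\phi_\sigma(p)}=1+\frac{\tau p}{1-\sigma p}.
\]
Then $1<\kappa\le\gamma k$ and $\gamma R\ge\kappa/p=\sigma\kappa+\tau\kappa/(\kappa-1)$. When $\sigma=0$ we also have $\kappa\le1+\tau$. Comparing with~\eqref{eq:R}, we obtain
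\begin{equation}\label{eq:conv}
R\ge\gamma^{-1}R_\sigma(\tau+1,\gamma k).
\end{equation}

\noindent\textbf{Part (b).} Take $g=1$ and $a=\lfloor T\ell\rfloor$. Since $T>2$, we have $a\ge2\ell+1$ for large $\ell$. As $\ell,Q\to\infty$, we have $\tau+1=(a-1)/\ell\to T$ and $\gamma\to1$. The right side of~\eqref{eq:conv} therefore tends to $R_\sigma(T,k)$, for both values of $\sigma$.

\smallskip\noindent\textbf{Part (c).} For $k\ge2$ we have $\bar R\le2T$, so we may assume that $T$ is large. Take $Q=2$, $\ell=1$, $a=T$ and $g=\lceil4\log T\rceil$. Then $\lambda\le T^{-2}$, $\gamma=1+O(1/T)$ and $\tau+1=T-g$. Since $k\ge2$, we have $\gamma k-1\le(2\gamma-1)(k-1)$. It follows from~\eqref{eq:R} that
\[
R_\sigma(T-g,\gamma k)\ge\frac{R_\sigma(T-g,k)}{2\gamma-1}\ge\frac{T-g-1}{(2\gamma-1)(T-1)}\,\bar R .
\]
By~\eqref{eq:conv}, $R\ge(1-O(T^{-1}\log T))\bar R\ge\bar R-O(\log T)$.\hfill$\square$

\section{Proof of Proposition~\ref{prop:short}}\label{app:short}

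Assign slots and headers as in Step-1 of Scheme-2, so that $M\le2^{a\ell}$. Put
\[
s=\left\lceil(1+\epsilon)\frac{T+k}{k-1}\right\rceil,\qquad D=\left\lceil16s^2a\ell/\epsilon^2\right\rceil .
\]
Fix public vectors $\mathbf u_1,\dots,\mathbf u_M\in\{\pm1\}^D$ with $|\mathbf u_j\cdot\mathbf u_h|\le\epsilon D/(2s)$ for $j\ne h$. They exist because, by Hoeffding's inequality, a random choice fails with probability at most $M^2e^{-2a\ell}<1$.

Let $\Omega=\mathbb Z_{sD}^D$ and $z=\lfloor\epsilon D/2\rfloor$. Let $\Omega_j$ and $\Omega_j^+$ be the sets of $\mathbf x\in\Omega$ for which $\mathbf u_j\cdot\mathbf x$ is congruent modulo $sD$ to an integer in $[0,D)$ and in $[-z,D+z)$, respectively. The translates $\Omega_j+r\mathbf u_j$, $0\le r<s$, partition $\Omega$. For $h\ne j$ and $0\le r<s$, we have $\Omega_j+r\mathbf u_h\subseteq\Omega_j^+$. Moreover, $|\Omega_j^+|=\pi|\Omega|$, where
\[
\pi=\frac{D+2z}{sD}\le\frac{1+\epsilon}s\le\frac{k-1}{T+k}.
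\]

Identify $\Omega$ with a subset of the field of order $2^{\lceil\log|\Omega|\rceil}$, and let each packet consist of $(1-\pi)|\Omega|$ field elements. Use each row of $\mathbf U\bY$ as the top coefficients of a polynomial of degree less than $|\Omega|$. Draw its $\pi|\Omega|$ lowest coefficients independently and uniformly. Let $\mathbf w(\mathbf x)$ be the column of the values of these $a$ polynomials at $\mathbf x$. The server broadcasts, for every $\mathbf x\in\Omega$, the column $\mathbf w(\mathbf x)$ and
\[
\mathbf P_r(\mathbf x)=\sum_{h:\,\mathbf x\in\Omega_h}\bDel_h\mathbf w(\mathbf x+r\mathbf u_h),\qquad1\le r<s,
\]
where $\mathbf x+r\mathbf u_h$ is computed in $\mathbb Z_{sD}^D$.

Client $i$, in slot $j$, reads $\mathbf w$ on $\Omega_j^+$ and every $\mathbf P_r$ on $\Omega_j$. She cancels the terms with $h\ne j$ and obtains $\bDel_j\mathbf w$ on all of $\Omega$. Interpolation gives its top coefficients, which are $\bG_i\bB$.

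For fixed $\bB$ and $\mathbf U$, the values of $\mathbf w$ on $\Omega_j^+$ are uniform. Together with $\bG_i\bB$, they determine the polynomials $\bDel_j\mathbf w$, and hence everything that she reads. This proves row privacy. Finally,
\[
\frac{|\Set R_i|}F\le\frac{\pi T+1}{1-\pi}\le k,\qquad
\frac NF=\frac{T+s-1}{1-\pi}\le(1+\epsilon)\frac{k(T+k)}{k-1},
\]
and $\log F=O(D\log(sD))$, where $s=O(T)$ and $T,\ell\le a$.\hfill$\square$

\section{Proof of the Lower Bound in Theorem~\ref{thm:perfect}}\label{app:perfect}

We use two kinds of instances. The first shows that a view cannot be very useful to a client who lacks a few of her side information messages. The view must then carry information about those messages, and the second kind of instance makes this information add up across clients. We complete each instance to $n$ clients by adding copies of one of its clients.

Consider perfectly private schemes with $R=N/F$. The class contains an instance with $T$ distinct requests and no side information, so $R\ge T$. It is therefore enough to prove that
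\begin{equation}\label{eq:goal}
2R+T\ge\min\{n,\sqrt{mT}\}.
\end{equation}
Put $d=\lfloor2R/T\rfloor$ and $h=T(d+1)$, so that $2R<h\le2R+T$. If $h>n$, then~\eqref{eq:goal} holds. Assume that $h\le n$.

For $0\le z\le m-h$, choose uniformly at random a client index $i$, a request $q$, and disjoint sets $\Set A,\Set D\subseteq[m]\setminus\{q\}$ of sizes $z$ and $d$. Let $\omega(z)$ be the average of $I(\bb_q;V_i\mid\bB_{\Set A})$, where client $i$ has request $q$ and side information $\Set A\cup\Set D$. By perfect privacy, each of these mutual informations is the same in all instances of the class that contain such a client.

\smallskip\noindent\textbf{First instance.} Take $T$ groups of $d+1$ clients, with $h$ distinct requests. Each client holds the $d$ other messages requested in her group, and a common set $\Set A$ of $z$ further messages. One sum per group is a scalar code of length $T$. The messages are independent of each other and of $K$, and each $V_i$ is a function of $(Z,K)$. Hence
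\[
N\ge I(\bb_{q_1},\dots,\bb_{q_h};Z,K\mid\bB_{\Set A})\ge\sum_{i=1}^hI(\bb_{q_i};V_i\mid\bB_{\Set A}).
\]
Averaging over all relabelings of the clients and of the messages gives
\begin{equation}\label{eq:omega}
\omega(z)\le N/h<F/2\qquad\text{for }0\le z\le m-h .
\end{equation}

\noindent\textbf{Second instance.} Let $e=\min\{n,\lfloor m/(d+1)\rfloor-T+1\}$. Then $e\ge1$ because $h\le m$, and $e(d+1)\le m$. Take $e$ clients with distinct requests, forming a set $\Set Q$, and disjoint sets $\Set D_1,\dots,\Set D_e\subseteq[m]\setminus\Set Q$ of size $d$. Client $r$ holds $\Set A_r\cup\Set D_r$, where
\[
\Set A_r=(\Set Q\setminus\{q_r\})\cup\Set D_1\cup\dots\cup\Set D_{r-1}.
\]
The sum of the requested messages serves all clients, so this instance is in the class. Moreover, $|\Set A_r|\le(e-1)(d+1)\le m-h$.

Decodability and the chain rule give
\[
F\le I(\bb_{q_r},\bB_{\Set D_r};V_r\mid\bB_{\Set A_r})
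=I(\bb_{q_r};V_r\mid\bB_{\Set A_r})+I(\bB_{\Set D_r};V_r\mid\bb_{q_r},\bB_{\Set A_r}).
\]
A second use of the chain rule gives
\begin{align*}
N&\ge I(\bB_{\Set D_1},\dots,\bB_{\Set D_e};Z,K\mid\bB_{\Set Q})
\ge\sum_{r=1}^eI(\bB_{\Set D_r};V_r\mid\bb_{q_r},\bB_{\Set A_r})\\
&\ge\sum_{r=1}^e\big(F-I(\bb_{q_r};V_r\mid\bB_{\Set A_r})\big).
\end{align*}
Averaging over relabelings and applying~\eqref{eq:omega}, we obtain $2R\ge e$. If $e=n$, then~\eqref{eq:goal} holds. Otherwise,
\[
2R+T\ge\frac m{d+1}=\frac{mT}h\ge\frac{mT}{2R+T},
\]
which again gives~\eqref{eq:goal}. Neither $k$ nor the header length was used, and all the instances have scalar codes.\hfill$\square$

\end{document}
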